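# The Logarithmic Price of Proportional Alignment: Manipulability under Bounded Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportional policy should give each group of evaluators at least about its population share of the output, and should let no group control much more than that share. Random dictatorship achieves both, but cannot be computed from comparisons of a few alternatives. We show that, with such comparisons, the two goals conflict once proportionality covers lower-ranked preferences. Suppose that evaluators have strict rankings of $M$ alternatives and that a rule sees the exact distribution of rankings on every set of $k$ alternatives. Require only that whenever everyone prefers one alternative to an entire set, that set receives probability at most a constant $\varepsilon<1$. Then, on some profile, a small group can move $\Omega(\log M/\log k)$ times its own share of probability. Bounded influence therefore requires $k=M^{\Omega(1)}$. Conversely, for every $k\ge2$ and $\eta\in(0,1]$, we construct a rule that is proportional up to an additive error $8/k^2+\eta$ and amplifies influence by at most $1+6\eta^{-2}\log M$. For fixed $k$ and fixed error in $(8/k^2,1)$, the optimal amplification is thus $\Theta(\log M)$. The logarithm disappears if proportionality concerns only top choices.

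## 1 Introduction

Reinforcement learning from human feedback (RLHF) and Nash learning from human feedback (NLHF) turn comparisons into a policy (Christiano et al., 2017; Munos et al., 2024). Without regularization, both can give the entire output to a narrow majority, and both can be overturned by a few evaluators. Random dictatorship, which returns the favorite of a random evaluator, has neither defect. A group of share $\delta$ controls exactly $\delta$ of its output. However, it cannot be implemented from pairwise data.

Kim, Zhang, Ozdaglar and Parrilo (2025) asked how much of this ideal survives without group labels or complete rankings. They introduced one axiom for proportionality and one for manipulability, and gave a pairwise rule satisfying both. Their axioms concern top choices, and their proportionality factor deteriorates with the number $M$ of alternatives. They left lower-ranked preferences and high-dimensional settings for future work.

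A natural next step is to show each evaluator a slate of $k$ alternatives. Slates smaller than $M$ do not identify the plurality winner (Halpern et al., 2024), but short queries do support stability guarantees that are independent of $M$ (Cai and Zheng, 2026; Haghtalab et al., 2026). This suggests the question that we study. *Can some fixed slate size deliver approximate proportionality and bounded influence together, for every $M$?*

### 1.1 Our contribution

The answer is yes for top choices and no for lower-ranked preferences. We measure influence by the *amplification* of a rule, the largest ratio between the probability that a group can move and the group's share. All results are worst-case statements about strict rankings and exact slate data.

1. **Impossibility.** Every rule satisfying a weak unanimity condition, with fixed error $\varepsilon<1$, has amplification $\Omega(\log M/\log k)$ (Theorem 3.3). The effect is not confined to infinitesimal groups: a group of share $O(k/\log M)$ can move a constant amount of probability (Theorem 3.4).
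2. **A matching rule for fixed $k$.** We give a rule that satisfies proportionality for lower-ranked preferences with additive error at most $8/k^2+\eta$, and has amplification $O(\eta^{-2}\log M)$ (Theorem 4.4). For large $M$, error of order $1/k^2$ is unavoidable (Proposition 3.5).
3. **Weaker forms of proportionality.** For top choices, the same error is attainable with amplification at most $2/\eta$ (Proposition 4.6). For solid coalitions, with no restriction on amplification, the best error valid for all $M$ is exactly $1/\lfloor (k+1)^2/4\rfloor$ (Theorem 4.7).

The impossibility is caused by missing information, since random dictatorship has error $0$ and amplification $1$. Its proof rests on the fact that an evaluator's marginal influence on any rule, however nonlinear, is a polynomial of degree at most $k$. When $k$ grows with $M$, a factor $\log k$ remains between our two bounds on amplification.

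**Organization of the paper.** Section 2 describes the model. Section 3 states the axioms and the lower bounds. Section 4 constructs the rules. Proofs and further related work are in the appendices.

## 2 Preliminaries

### 2.1 Probabilistic social choice from slates

Let $Y=\{y_1,\dots,y_M\}$ be the set of alternatives. A *profile* $\sigma$ is a probability distribution over strict rankings $r$ of $Y$. We write $y\succ_r z$ if $r$ prefers $y$ to $z$. A *probabilistic social choice function* (PSCF) $\Phi$ maps each profile to a policy $\pi\in\Delta(Y)$. Total variation distance is denoted by $d$, and logarithms are natural.

Fix $2\le k\le M$. A *slate* is a set of at most $k$ alternatives. The *$k$-wise data* of $\sigma$ consist of the distribution of the induced ranking on every slate.

**Definition 2.1.** A PSCF is *$k$-implementable* if it returns the same policy on any two profiles with the same $k$-wise data.

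For $k=2$, this is the notion of implementability of Kim et al. (2025). The definition also covers the expected output of any algorithm that samples evaluators independently and shows each of them one adaptively chosen slate. If each evaluator instead answers $j$ adaptive pairwise questions, take $k=\min\{2j,M\}$.

A function of $r$ is *$k$-local* if it is a sum of functions that each depend only on the ranking of one slate. The $k$-wise data determine its expectation. By linear duality, a function is $k$-local if and only if it integrates to zero against every signed measure whose $k$-wise data vanish.

### 2.2 Standard rules

Unregularized RLHF and NLHF implement the maximal Borda rule and maximal lotteries, respectively (see Kim et al., 2025). Random dictatorship returns $w^\sigma$, where $w^\sigma_a$ is the share of evaluators who rank $a$ first. The rule $\Phi^*$ of Kim et al. selects $a$ with probability proportional to
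$$u_a:=\min_{z\ne a}\Pr_{r\sim\sigma}[a\succ_r z].$$

## 3 Axiomatic framework for proportionality and influence

### 3.1 Motivating example with two opposed groups

Suppose that a share $1-\delta$ reports $y_1\succ\dots\succ y_M$ and the remaining share $\delta$ reports the reverse. RLHF and NLHF ignore the second group until $\delta$ reaches $1/2$, and then switch to it entirely. For $\delta<1/2$, the rule $\Phi^*$ gives
$$\pi(y_1)=\frac{1-\delta}{1+(M-2)\delta}.$$
With $M=1000$, a group of 1% reduces the probability of the other group's favorite from $1$ to about $0.09$. Thus the first two rules can give a large minority nothing, while the third can multiply the weight of a small minority by nearly $M$.

### 3.2 Proposed axioms

For $a\in S\subseteq Y$, define
$$w^\sigma(a,S):=\Pr_{r\sim\sigma}[\,a\succ_r z\text{ for every }z\notin S\,].$$
These evaluators agree that $a$ is better than everything outside $S$. They need not agree on a favorite.

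**Definition 3.1 ($\varepsilon$-set-proportional alignment, $\varepsilon$-SPA).** A PSCF $\Phi$ satisfies *$\varepsilon$-SPA* if
$$\Phi(\sigma)(S)\ge w^\sigma(a,S)-\varepsilon\qquad\text{for all }\sigma\text{ and all }a\in S\subseteq Y.$$
It satisfies *$\varepsilon$-unanimity* if this inequality holds whenever $w^\sigma(a,S)=1$.

Taking $S=\{a\}$ gives an additive form of the proportionality axiom of Kim et al. The axiom also protects every *solid coalition*, a group that ranks all of $S$ above all other alternatives. In particular, a group keeps its guarantee when its favorite response is replaced by many paraphrases.

The unanimity condition is much weaker. Any rule that avoids Pareto-dominated alternatives satisfies it with $\varepsilon=0$.

**Definition 3.2 (Amplification).** The *amplification* of $\Phi$ is
$$L(\Phi):=\sup_{\sigma\ne\sigma'}\frac{d(\Phi(\sigma),\Phi(\sigma'))}{d(\sigma,\sigma')}.$$

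We have $d(\sigma,\sigma')\le\delta$ exactly when a group of share at most $\delta$ can turn $\sigma$ into $\sigma'$ by changing its reports. Such a group can steer at most $L(\Phi)\delta$ additional probability to any set. Like the manipulability axiom of Kim et al., amplification concerns a group's power rather than its incentive to misreport.

### 3.3 Limitations of every implementable PSCF

Our main result needs only the unanimity condition.

**Theorem 3.3 (Unavoidable amplification).** *Let $0\le\varepsilon<1$, $\gamma:=1-\varepsilon$ and $M>8/\gamma$. Every $k$-implementable PSCF that satisfies $\varepsilon$-unanimity has*
$$L(\Phi)\ \ge\ \frac{\gamma\,\log(\gamma M/8)}{8\log(1+8k^2)}.$$

The proof is in Appendix C. It considers evaluators who place each alternative $y$ in an upper tier independently with probability $p_y$. Bounded amplification limits how fast $\pi(y)$ responds to the log-odds of $p_y$. With full rankings this is harmless, because log-odds have infinite range. With slates, Markov's polynomial inequality reduces the effective range to $O(\log k)$. Within that range, the rule must change the weight of an alternative by a factor of order $M$.

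The next result concerns changes of constant size.

**Theorem 3.4 (Small groups cause large changes).** *Let $0\le\varepsilon<1$, $\gamma:=1-\varepsilon$, $K:=\lceil4/\gamma\rceil$ and $T:=\lfloor\log_K(M/3)\rfloor$, and suppose that $T\ge1$. For every $k$-implementable PSCF that satisfies $\varepsilon$-unanimity, there are profiles with*
$$d(\sigma,\sigma')\le 2k/T\qquad\text{and}\qquad d(\Phi(\sigma),\Phi(\sigma'))\ge\gamma/4.$$

See Appendix D. Finally, some proportionality error is unavoidable, whatever the amplification. Put
$$\tau_k:=1/\lfloor(k+1)^2/4\rfloor .$$

**Proposition 3.5.** *For every $k$-implementable PSCF, there are $\sigma$ and $a$ with $w_a^\sigma\ge\tau_k$ and $\Phi(\sigma)(a)\le1/M$. Hence $\varepsilon$-SPA requires $\varepsilon\ge\tau_k-1/M$.*

The proof, a standard moment-matching argument, is in Appendix E. Table 1 compares the rules. The entries for the earlier pairwise rules follow from Section 3.1.

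**Table 1: Worst-case proportionality error and amplification.**

| PSCF | Slate size | SPA error | Amplification |
|---|---|---|---|
| Random dictatorship | $M$ | $0$ | $1$ |
| RLHF, NLHF (unregularized) | $2$ | $\ge1/2$ | $\infty$ |
| $\Phi^*$ | $2$ | $1-O(M^{-1/2})$ | $\ge M-1$ |
| Theorem 4.4 | $k$ | $\le\min\{1/2,8/k^2\}+\eta$ | $\le1+6\eta^{-2}\log M$ |
| Any rule with error bounded away from $1$ | $k$ | $\ge\tau_k-1/M$ | $\Omega(\log M/\log k)$ |

## 4 Algorithmic framework and theoretical guarantees

### 4.1 Recovering an allocation from slate data

We let each evaluator distribute one unit of probability near the top of her ranking, in a way whose population average is determined by the data. Let $m:=\lfloor k/2\rfloor$ and
$$\lambda_k:=\frac{2}{m^2+m+2}\le\min\Big\{\frac12,\frac8{k^2}\Big\}.$$

**Lemma 4.1.** *There is a polynomial $g$ of degree at most $k-1$, nonincreasing on $[0,1]$, with $g(0)=1$, $g(1)=0$ and $\int_0^1g\le\lambda_k$.*

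Given a reference distribution $\mu\in\Delta(Y)$, define the *allocation* and the *shortfall* of a ranking $r$ by
$$\Pi_r(y;\mu):=g\big(\mu\{z:z\succ_ry\}\big)-g\big(\mu\{z:z\succeq_ry\}\big),\qquad c_r(a;\mu):=g\big(\mu\{z:z\succeq_ra\}\big).\tag{1}$$

**Lemma 4.2.** *Let $g$ be any polynomial of degree at most $k-1$ that is nonincreasing on $[0,1]$, with $g(0)=1$ and $g(1)=0$. Then $\Pi_r(\cdot\,;\mu)$ is a policy, both functions in (1) are $k$-local, and for $a\in S$,*
$$\mathbb E_{r\sim\sigma}\Pi_r(S;\mu)\ \ge\ w^\sigma(a,S)-\mathbb E_{r\sim\sigma}c_r(a;\mu).$$

Both lemmas are proved in Appendix F. The second reduces the exponentially many SPA constraints to a bound on $M$ expected shortfalls.

### 4.2 Proposed algorithm with axiomatic guarantees

We choose the reference distribution through a regularized zero-sum game.

**Definition 4.3.** Fix $\eta\in(0,1]$, take $g$ from Lemma 4.1, and set
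$$N:=\lfloor2/\eta\rfloor,\qquad t:=\frac{\eta}{2(N+1)\log M}.$$
For $Z\in Y^N$, let $\mu_Z$ be its empirical distribution, and let $A^\sigma(Z,a):=\mathbb E_{r\sim\sigma}c_r(a;\mu_Z)$. With $H$ denoting entropy, let $(D,q)$ be the unique saddle point of
$$\min_{D\in\Delta(Y^N)}\ \max_{q\in\Delta(Y)}\ D^{\top}A^\sigma q-tH(D)+tH(q).$$
The rule returns $\Phi^{k,\eta}(\sigma):=\mathbb E_{Z\sim D}\,\mathbb E_{r\sim\sigma}\Pi_r(\cdot\,;\mu_Z)$.

For fixed $\eta$, the game has size polynomial in $M$.

**Theorem 4.4.** *The PSCF $\Phi^{k,\eta}$ is $k$-implementable, satisfies $(\lambda_k+\eta)$-SPA, and has amplification at most $1+6\eta^{-2}\log M$.*

We can now answer the question from the introduction.

**Corollary 4.5.** *The following hold as $M\to\infty$.*

1. *For fixed $k\ge2$ and $\varepsilon\in(\lambda_k,1)$, the optimal amplification of a $k$-implementable $\varepsilon$-SPA rule is $\Theta(\log M)$.*
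2. *Fix $\varepsilon\in(0,1)$ and $L_0\ge1$, and put $\gamma=1-\varepsilon$. The least slate size $k$ that permits $\varepsilon$-SPA with amplification at most $L_0$ satisfies*
$$\tfrac13(\gamma M/8)^{\gamma/(16L_0)}\ \le\ k\ \le\ \big\lceil\sqrt{8M/\varepsilon}\,\big\rceil .$$

See Appendix G for both proofs.

### 4.3 Top choices and solid coalitions

The logarithm comes from lower-ranked preferences. For top choices, it suffices to generalize the scores $u_a$ and to truncate them instead of normalizing them.

**Proposition 4.6.** *For each $\eta\in(0,1]$, some $k$-implementable PSCF with amplification at most $2/\eta$ satisfies $\Phi(\sigma)(a)\ge w_a^\sigma-\lambda_k-\eta$ for all $\sigma$ and $a$.*

If amplification is unrestricted, the error for solid coalitions can be determined exactly.

**Theorem 4.7.** *For all $2\le k\le M$, some $k$-implementable PSCF has the following property. Whenever a share $w$ of the evaluators ranks every member of a nonempty set $S$ above every nonmember,*
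$$\Phi(\sigma)(S)\ \ge\ \max\Big\{0,\frac{w-\tau_k}{1-\tau_k}\Big\}\ \ge\ w-\tau_k .$$
*No constant smaller than $\tau_k$ can replace it in the last expression for all $M$, even for singletons $S$.*

The proofs are in Appendices H and I. For $k=2,3,4,5$, the errors are $1/2$, $1/4$, $1/6$ and $1/9$.

## 5 Conclusion and future directions

With slates of fixed size, proportionality for lower-ranked preferences is attainable up to an error that is independent of the number of alternatives. Its cost is that some groups obtain logarithmically more influence than their share. Removing this cost requires slates of polynomial size.

We have not closed the factor $\log k$ in the amplification, or the constant factor between $\tau_k$ and $\lambda_k$ for $k\ge3$. We also do not claim that our rules satisfy monotonicity, exact Pareto efficiency, or the original manipulability axiom of Kim et al. Combining those properties with ours, and learning the rule from finite samples with function approximation, are left for future work.

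## A Notation and classical facts

For $x\in\{0,1\}^Y$, let $\sigma_x$ be uniform over the rankings that place $\{y:x_y=1\}$ above its complement. For $p\in[0,1]^Y$, write $x\sim p$ when the $x_y$ are independent Bernoulli variables with means $p_y$, and put $\sigma_p:=\mathbb E_{x\sim p}\sigma_x$.

The restriction of $\sigma_x$ to a slate depends only on the coordinates of $x$ in that slate. Consequently:

**(F1)** If $c$ is $k$-local, then $p\mapsto\mathbb E_{\sigma_p}c$ is a multilinear polynomial of degree at most $k$.

We also use the following classical facts (Szegő, 1975; Abramowitz and Stegun, 1964).

**(F2) Markov's and Bernstein's inequalities.** A polynomial of degree at most $k$ with $|f|\le B$ on $[0,1]$ has $|f'|\le2k^2B$ there. A trigonometric polynomial of degree at most $k$ with $|f|\le B$ on $\mathbb R$ has $|f'|\le kB$.

**(F3) Radau and Lobatto quadrature.** There is a finitely supported probability measure on $[0,1]$ with mass $1/n^2$ at $0$ that integrates polynomials of degree at most $2n-2$ as Lebesgue measure does. There is another with mass $1/(n(n+1))$ at $0$ that does so up to degree $2n-1$.

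**(F4) Legendre polynomials.** The polynomial $\ell_n(x):=P_n(1-2x)$ is orthogonal on $[0,1]$ to all polynomials of lower degree, and has $n$ simple zeros in $(0,1)$. With $\Lambda=n(n+1)$ and $n\ge1$,
$$\ell_n(x)=1-\Lambda x+\tfrac14\Lambda(\Lambda-2)x^2-\cdots,\qquad \ell_n(1)=(-1)^n,\qquad \big(x(1-x)\ell_n'\big)'=-\Lambda\ell_n .$$
Keeping the first two terms of the addition theorem at coinciding points gives
$$\ell_n^2+\frac{2x(1-x)}{\Lambda}(\ell_n')^2\le1\qquad\text{on }[0,1].\tag{2}$$

## B Additional related work

**Limited elicitation.** Halpern et al. (2024) characterize the scoring rules that can be computed from slates. Haghtalab et al. (2026) show that slates do not suffice to verify proportionality for solid coalitions, and construct approximately stable committees instead. The policy of Cai and Zheng (2026), when based on $k$-wise data, has in its support every top choice with share above $1/k$. Our results concern how much probability each group receives and how much it can move.

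**Proportionality.** SPA adapts ideas from solid coalitions (Dummett, 1984) and the proportional veto principle (Moulin, 1981) to lotteries. It differs from the veto core of Chooi et al. (2026), which measures sets by an exogenous distribution. The quantities $w^\sigma(a,S)$ also occur in metric distortion (Charikar and Ramakrishnan, 2022).

**Smooth selection.** The closest precedent for Theorems 3.3 and 3.4 is due to Epasto et al. (2020). They prove a logarithmic lower bound on the $\ell_\infty$-to-$\ell_1$ Lipschitz constant of approximate maximizers. Their adversary changes scores freely. Ours can only change the reports of a group, and with full rankings no growing lower bound holds. The main task in our proofs is to show how limited elicitation creates the obstruction.

**Techniques.** The minimax argument in Appendix G follows the existence proof for stable lotteries (Cheng et al., 2020), extended to other functions of rank by Charikar et al. (2025). Entropy regularization of games is standard and is used in NLHF. Filmus et al. (2016) bound sums of influences by Markov-type inequalities. The scale $1/k^2$ and the use of moment matching are familiar from Linial and Nisan (1990) and Benjamini et al. (2012). The densities in Appendices F and I are classical extremal polynomials.

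## C Proof of Theorem 3.3

Write $L=L(\Phi)$, and assume that $L<\infty$.

**Step 1: Reduction to smooth rules.** Let $\xi$ be a random profile whose density is smooth and compactly supported in the relative interior of the simplex of profiles. For $\zeta\in(0,1)$, define
$$\Phi_\zeta(\sigma):=\mathbb E\,\Phi\big((1-\zeta)\sigma+\zeta\xi\big).$$
This is a convolution with a smooth kernel, so it is smooth up to the boundary of the simplex. It is $k$-implementable and has amplification at most $L$. It is within distance $L\zeta$ of $\Phi$ at every profile, so it satisfies $(\varepsilon+L\zeta)$-unanimity. The claimed bound is continuous in $\varepsilon$. By letting $\zeta\to0$ at the end, we may assume that $\Phi$ is smooth.

**Step 2: Influence is a low-degree polynomial.** Put $\pi_y(p):=\Phi(\sigma_p)(y)$, and write $\partial_z$ for the derivative in coordinate $z$. Fix $p\in(0,1)^Y$, so that $\sigma_p$ has full support.

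Let $J$ be the derivative of $\Phi$ at $\sigma_p$, a linear map on signed measures of total mass zero. Let $e_r$ be the point mass at $r$, and define the influence vector
$$I(r):=J(e_r-\sigma_p)\in\mathbb R^Y.$$
Since $d(e_r,\sigma_p)\le1$, we have $\|I(r)\|_1\le2L$.

Let $\nu$ be a signed measure with vanishing $k$-wise data. In particular, it has total mass zero. For small $|h|$, the measure $\sigma_p+h\nu$ is a profile with the same data as $\sigma_p$. Hence
$$\sum_r\nu_rI(r)=J\nu=0.$$
Every coordinate $I_y$ is therefore $k$-local. By (F1), the functions
$$f_y(q):=\mathbb E_{r\sim\sigma_q}I_y(r)=\big(J(\sigma_q-\sigma_p)\big)_y,\qquad q\in[0,1]^Y,$$
are multilinear of degree at most $k$. They satisfy
$$\sum_y|f_y(q)|\le2L,\qquad f_y(p)=0,\qquad \partial_zf_y(p)=\partial_z\pi_y(p).\tag{3}$$

**Step 3: Two bounds on the diagonal derivatives.** By multilinearity and $\mathbb E_{x\sim p}f_y(x)=f_y(p)=0$,
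$$p_y(1-p_y)\,\partial_yf_y(p)=\mathbb E_{x\sim p}\big[(x_y-p_y)f_y(x)\big]=\mathbb E_{x\sim p}\big[(x_y-\tfrac12)f_y(x)\big].$$
Together with (3), this gives
$$\sum_yp_y(1-p_y)\,|\partial_y\pi_y(p)|\le L.\tag{4}$$

For the second bound, choose signs $s\in\{\pm1\}^Y$ and put $f:=\sum_ys_yf_y$. Then $|f|\le2L$ on the cube. Let $q^+$ be the vertex with $q_z^+=1$ exactly when $\partial_zf(p)>0$, and let $q^-$ be the opposite vertex.

Markov's inequality on the segments from $p$ to $q^\pm$ gives $|\nabla f(p)\cdot(q^\pm-p)|\le4k^2L$. Thus
$$\sum_z|\partial_zf(p)|=\nabla f(p)\cdot(q^+-q^-)\le8k^2L.$$
For independent uniform signs,
$$\mathbb E_s|\partial_zf(p)|\ge\big|\mathbb E_s[s_z\,\partial_zf(p)]\big|=|\partial_zf_z(p)|.$$
Therefore
$$\sum_y|\partial_y\pi_y(p)|\le8k^2L.\tag{5}$$

Let $\kappa:=1/(8k^2)$ and $v(b):=b(1-b)+\kappa$. Adding (4) and $\kappa$ times (5) yields
$$\sum_yv(p_y)\,|\partial_y\pi_y(p)|\le2L.\tag{6}$$
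By continuity, (6) holds on the closed cube.

**Step 4: A random profile.** Define $U(b):=\int_0^b dx/v(x)$ and $R:=U(1)$. Since
$$\frac1{v(b)}\le\frac1{b+\kappa}+\frac1{1-b+\kappa},$$
we have $R\le2\log(1+8k^2)$. Set $\theta:=\log(\gamma M/8)/R>0$. Draw the coordinates $p_y\in[0,1]$ independently, with
$$\Pr[p_y>b]=\bar F(b):=\frac\gamma4e^{-\theta U(b)}\qquad(0\le b<1).$$
This law has mass $1-\gamma/4$ at $0$, mass $2/M$ at $1$, and density $\theta\bar F/v$ in between. Hence every continuously differentiable $\varphi$ satisfies
$$\mathbb E\varphi(p_y)=\varphi(0)+\int_0^1\varphi'(b)\bar F(b)\,db\le\varphi(0)+\frac1\theta\,\mathbb E\big[v(p_y)|\varphi'(p_y)|\big].$$

Apply this to $\pi_y$ as a function of $p_y$, average over the other coordinates, and sum over $y$. Let $Y_0:=\{y:p_y=0\}$. Independence gives
$$\sum_y\mathbb E[\pi_y(p)\mid p_y=0]=\frac{\mathbb E\,\Phi(\sigma_p)(Y_0)}{1-\gamma/4}.$$
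Using $\sum_y\pi_y=1$ and (6), we obtain
$$1\le\frac{\mathbb E\,\Phi(\sigma_p)(Y_0)}{1-\gamma/4}+\frac{2L}\theta.\tag{7}$$

With probability at least $1-e^{-2}>3/4$, some $a$ has $p_a=1$. In that event, every evaluator prefers $a$ to all of $Y_0$, and unanimity gives $\Phi(\sigma_p)(Y_0)\le1-\gamma$. The numerator in (7) is therefore at most $1-3\gamma/4$. It follows that $2L/\theta\ge\gamma/2$, and so
$$L\ge\frac{\gamma\theta}4\ge\frac{\gamma\log(\gamma M/8)}{8\log(1+8k^2)}.\qquad\blacksquare$$

## D Proof of Theorem 3.4

Average $\Phi$ over all relabelings of the alternatives. The averaged rule is $k$-implementable, satisfies $\varepsilon$-unanimity, and commutes with relabeling. If the conclusion holds for this rule, convexity of $d$ gives it for $\Phi$ on some relabeled pair of profiles. We may thus assume that $\Phi$ commutes with relabeling.

**Step 1: Two profiles with different policies.** Choose pairwise disjoint sets $A_j,B_j$ of size $K^j$, for $0\le j<T$. Let $A=\bigcup_jA_j$ and $B=\bigcup_jB_j$. The remaining set $C$ has size at least $M-2K^T\ge K^T$. Define the levels
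$$V_0=A_0,\qquad V_j=B_{j-1}\cup A_j\quad(0<j<T),\qquad V_T=B_{T-1}\cup C.$$
Let $h:=\arccos(-1)/T<4/T$. For $y\in V_j$, set $\phi_y:=jh$ and $p_y:=(1+\cos\phi_y)/2$.

The policy $\pi=\Phi(\sigma_p)$ is constant on each level. Since $|V_{j+1}|\ge K|B_j|$, we have $\pi(B)\le1/K$. Since $p=1$ on $V_0$ and $p=0$ on $V_T$, unanimity gives $\pi(C)\le\varepsilon$. Hence $\pi(A)\ge\gamma-1/K$.

Obtain $p'$ by exchanging $A_j$ with $B_j$ for every $j$. Then $\Phi(\sigma_{p'})(A)=\pi(B)$, so
$$d(\Phi(\sigma_p),\Phi(\sigma_{p'}))\ge\gamma-2/K\ge\gamma/2.\tag{8}$$

**Step 2: Small groups make their data equal.** For real $s$, replace $\phi_y$ by $\phi_y+s$ on $A$ and by $\phi_y-s$ on $B$. This defines a curve $p(s)$ in the cube, with $p(0)=p$ and $p(h)=p'$.

If $c$ is $k$-local, (F1) shows that $\mathbb E_{\sigma_{p(s)}}c$ is a trigonometric polynomial in $s$ of degree at most $k$. It is bounded by $\|c\|_\infty$. Bernstein's inequality gives
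$$|\mathbb E_{\sigma_{p'}}c-\mathbb E_{\sigma_p}c|\le kh\|c\|_\infty.$$
By the Hahn–Banach theorem, some signed measure $\nu$ with $\|\nu\|_1\le kh$ has the same $k$-wise data as $\sigma_{p'}-\sigma_p$. Its positive and negative parts have a common mass $b\le kh/2<2k/T$. The profiles
$$\frac{\sigma_p+\nu^+}{1+b}\qquad\text{and}\qquad\frac{\sigma_{p'}+\nu^-}{1+b}$$
have the same data, and hence the same policy. They are within distance $b$ of $\sigma_p$ and $\sigma_{p'}$, respectively. By (8), one of these two perturbations moves the policy by at least $\gamma/4$. $\blacksquare$

## E Proof of Proposition 3.5

By (F3), some probability measure $\rho$ on $[0,1]$ has mass $\tau_k$ at $0$ and agrees with Lebesgue measure on polynomials of degree at most $k-1$.

Choose an alternative $a$ that receives probability at most $1/M$ on the uniform profile. Define $\sigma$ by giving $a$ a position drawn from $\rho$, giving all other alternatives independent uniform positions, and ranking by increasing position. Then $w^\sigma_a\ge\tau_k$.

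Conditional on the position of $a$, the probability of any ordering of a slate is a polynomial in that position of degree at most $k-1$. Thus $\sigma$ has the same data as the uniform profile, and $\Phi(\sigma)(a)\le1/M$. $\blacksquare$

## F Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Let $\xi_1<\dots<\xi_m$ be the zeros of $\ell_m$. Let $h$ be the probability density on $[0,1]$ proportional to $(\ell_m(x)/(x-\xi_1))^2$, and put $g(x):=\int_x^1h$. Then $g$ decreases from $1$ to $0$ and has degree $2m-1\le k-1$.

Orthogonality gives $\int_0^1(x-\xi_1)h(x)\,dx=0$. Therefore $\int_0^1g=\int_0^1xh(x)\,dx=\xi_1$.

With $\Lambda=m(m+1)$, the coefficients in (F4) give
$$\sum_i\xi_i^{-1}=\Lambda,\qquad\sum_i\xi_i^{-2}=\Lambda(\Lambda+2)/2.$$
Since $\sum_i\xi_i^{-2}\le\xi_1^{-1}\sum_i\xi_i^{-1}$, we conclude that $\xi_1\le2/(\Lambda+2)=\lambda_k$. $\blacksquare$

**Lemma 4.2.** The allocations are nonnegative because $g$ is nonincreasing. Summing them down the ranking telescopes. The total is $1$, and
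$$\Pi_r(\{z:z\succeq_ra\};\mu)=1-c_r(a;\mu).$$
If $r$ prefers $a$ to everything outside $S$, the set on the left is contained in $S$. Since $\Pi_r$ and $c_r$ are always nonnegative, every $r$ satisfies
$$\Pi_r(S;\mu)+c_r(a;\mu)\ge\mathbf 1[a\succ_rz\text{ for all }z\notin S].$$
Taking expectations proves the inequality.

Finally, $\Pi_r(y;\mu)$ and $c_r(y;\mu)$ are polynomials of degree at most $k-1$ in the indicators $\mathbf 1[z\succ_ry]$. Each monomial involves $y$ and at most $k-1$ other alternatives, so both functions are $k$-local. $\blacksquare$

## G Proofs of Theorem 4.4 and Corollary 4.5

The objective in Definition 4.3 is continuous, strictly convex in $D$ and strictly concave in $q$, so it has a unique saddle point. By Lemma 4.2, the $k$-wise data determine both the game and the output. Write $A=A^\sigma$.

**Proportionality.** Fix $r$ and draw $a,Z_1,\dots,Z_N$ independently from $q$. Order these draws by $r$, breaking ties uniformly at random. The number placed before $a$ is uniform on $\{0,\dots,N\}$, and it is at most $N\mu_Z\{z:z\succeq_ra\}$. Since $g$ is nonincreasing,
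$$(q^{\otimes N})^{\top}Aq\le\frac1{N+1}\sum_{i=0}^Ng(i/N)\le\lambda_k+\frac1{N+1}.$$
Compare $q$ with the point mass at any $a$, and then compare $D$ with $q^{\otimes N}$. The saddle-point inequalities give
$$\mathbb E_{Z\sim D}A(Z,a)\le D^\top Aq+t\log M\le(q^{\otimes N})^\top Aq+t(N+1)\log M\le\lambda_k+\eta.$$
Averaging Lemma 4.2 over $Z\sim D$ proves $(\lambda_k+\eta)$-SPA.

**Amplification.** Let $d(\sigma,\sigma')=\delta$, and use primes for the game at $\sigma'$. Every entry of $E:=A-A'$ has absolute value at most $\delta$. The optimality conditions are
$$D\propto\exp(-Aq/t),\qquad q\propto\exp(A^\top D/t),$$
and similarly for $(D',q')$.

Subtract their logarithms and take inner products with $D-D'$ and $q-q'$. The normalizing constants vanish, and the two terms $(D-D')^\top A(q-q')$ cancel. This leaves
$$t\langle\log D-\log D',D-D'\rangle+t\langle\log q-\log q',q-q'\rangle=-(D-D')^\top Eq'+D'^\top E(q-q').$$
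Put $\alpha=\|D-D'\|_1$ and $\beta=\|q-q'\|_1$. Each inner product on the left is a symmetrized Kullback–Leibler divergence. Pinsker's inequality therefore gives $t(\alpha^2+\beta^2)\le\delta(\alpha+\beta)$.

It follows that $\alpha+\beta\le2\delta/t$, and so $d(D,D')\le\delta/t$. The output is obtained from $D\otimes\sigma$ through a fixed Markov kernel. Hence the policies differ by at most $\delta+\delta/t$. Finally, $N+1\le3/\eta$ gives $1/t\le6\eta^{-2}\log M$. $\blacksquare$

**Corollary 4.5.** Part 1 combines Theorem 3.3 with Theorem 4.4 for $\eta=\varepsilon-\lambda_k$. The lower bound in part 2 follows by rearranging Theorem 3.3 and using $1+8k^2\le9k^2$.

For the upper bound, fix $\mu$ to be uniform and return $\mathbb E_{r\sim\sigma}\Pi_r(\cdot\,;\mu)$. This applies a fixed Markov kernel to $\sigma$, so its amplification is at most $1$. Every shortfall is at most
$$g(1/M)\le M\int_0^1g\le8M/k^2.$$
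Lemma 4.2 gives $\varepsilon$-SPA once $k^2\ge8M/\varepsilon$. $\blacksquare$

## H Proof of Proposition 4.6

With $g$ from Lemma 4.1, define
$$\bar u_a(\sigma):=\min_{\mu\in\Delta(Y)}\mathbb E_{r\sim\sigma}\,g\big(\mu\{z:z\succ_ra\}\big).$$
For $k=2$, this is $u_a$. It is determined by the $k$-wise data and is at least $w_a^\sigma$. It changes by at most $\delta$ when the profile moves by distance $\delta$.

For any set $B$ of $n\ge1$ alternatives, taking $\mu$ uniform on $B$ gives
$$\sum_{a\in B}\bar u_a\le\sum_{i=0}^{n-1}g(i/n)\le1+n\lambda_k.$$
Hence $\sum_a(\bar u_a-\lambda_k)_+\le1$.

Give each $a$ the probability $b_a:=(\bar u_a-\lambda_k-\eta)_+$, and spread the remainder uniformly. The proportionality bound is immediate. At most $1/\eta$ of the $b_a$ are positive. For two profiles at distance $\delta$, the policies therefore differ by at most $\|b-b'\|_1\le2\delta/\eta$. $\blacksquare$

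## I Proof of Theorem 4.7

**Lemma I.1.** *There is a polynomial probability density $f$ on $[0,1]$, of degree $k-1$, such that $f(0)=1/\tau_k$ and $G(x)/x$ is nonincreasing, where $G(x):=\int_0^xf$.*

*Proof.* The last property is equivalent to $G\ge xf$.

*Even $k=2n$.* Put $\ell=\ell_n$, $\Lambda=n(n+1)$ and $f=(1-x)(\ell')^2/\Lambda$. Then $f(0)=\Lambda=1/\tau_k$. With $v=\sqrt{xf}$, differentiation using the Legendre equation verifies that
$$G=1-(1-x)(\ell^2+v^2)+x(1-x)\ell\ell'/\Lambda.$$
In particular, $G(1)=1$. Inequality (2) reads $\ell^2+2v^2\le1$. Thus
$$G-xf\ \ge\ x(\ell^2+v^2)-|\ell v|\sqrt{x(1-x)/\Lambda}\ \ge\ |\ell v|\big(2x-\sqrt{x/\Lambda}\big).$$
This is nonnegative for $x\ge1/(4\Lambda)$.

The zeros of $\ell'$ lie in $(0,1)$, and their reciprocals sum to $(\Lambda-2)/2$. They therefore all exceed $1/(4\Lambda)$. So $f$ is nonincreasing on $[0,1/(4\Lambda)]$, and $G\ge xf$ holds there as well.

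*Odd $k=2n-1$.* Put
$$q=\frac{\ell_{n-1}-\ell_n}{2nx},\qquad z=\frac{\ell_{n-1}+\ell_n}2,\qquad f=n^2q^2.$$
Here $q$ is a polynomial with $q(0)=1$ and $|q(1)|=1/n$. Thus $f(0)=n^2=1/\tau_k$ and $f(1)=1$. The standard recurrences
$$(1-s^2)P_n'(s)=n(P_{n-1}-sP_n),\qquad(1-s^2)P_{n-1}'(s)=n(sP_{n-1}-P_n)$$
give
$$(1-x)\ell_n'=-n\big(z+n(1-x)q\big),\qquad z'=-n^2q,\qquad(1-x)(xq)'=z.$$
The last two identities imply $G=1-z^2-n^2x(1-x)q^2$. Since $z(1)=0$, we have $G(1)=1$.

The function $G-xf$ vanishes at both endpoints, and its derivative is $-2n^2xqq'$. It suffices to check its sign at interior critical points. Where $q=0$, it equals $G\ge0$. Where $q'=0$, the identities above give
$$z=(1-x)q,\qquad\ell_n=z-nxq=(1-(n+1)x)q,\qquad\ell_n'=-n(n+1)q.$$
At such a point, (2) yields
$$1-(G-xf)=q^2\big[1+(n^2-1)x(2-x)\big]=\ell_n^2+\frac{2x(1-x)}{n(n+1)}(\ell_n')^2\le1.\qquad\blacksquare$$

We now prove the theorem. Write $\tau=\tau_k$, and interpret $G(x)/x$ as $f(0)$ at $x=0$.

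**Step 1: An equilibrium reference distribution.** Define
$$F_y(\mu):=\mathbb E_{r\sim\sigma}\int_0^1f\big(\mu\{z:z\succ_ry\}+b\,\mu(y)\big)\,db.$$
These functions are continuous in $\mu$ and, as in Lemma 4.2, are determined by the $k$-wise data. Telescoping gives $\sum_y\mu(y)F_y(\mu)=G(1)=1$.

By Kakutani's fixed-point theorem, some $\mu$ is supported on the maximizers of $y\mapsto F_y(\mu)$. It satisfies $F_y(\mu)\le1$ for all $y$. Fix one such $\mu$ for each value of the data.

Suppose that a share $w$ ranks $S$ above its complement, and put $s=\mu(S)$. If $s>0$, then
$$s\ge\sum_{y\in S}\mu(y)F_y(\mu)\ge wG(s).$$
If $s=0$, any $a\in S$ satisfies $1\ge F_a(\mu)\ge wf(0)$. In both cases,
$$w\,G(s)/s\le1.\tag{9}$$

**Step 2: Reallocation.** By Lemma I.1,
$$\tilde g(x):=\frac{\tau\,G(x)/x-\tau}{1-\tau}$$
is a polynomial of degree $k-1$, nonincreasing on $[0,1]$, with $\tilde g(0)=1$ and $\tilde g(1)=0$. Use $\tilde g$ in (1) and return $\pi:=\mathbb E_{r\sim\sigma}\Pi_r(\cdot\,;\mu)$. By Lemma 4.2, this defines a $k$-implementable PSCF.

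Each member of the coalition allocates $1-\tilde g(s)$ to $S$. By (9),
$$\pi(S)\ge w\big(1-\tilde g(s)\big)=\frac{w-\tau\,wG(s)/s}{1-\tau}\ge\frac{w-\tau}{1-\tau}.$$
Optimality of $\tau$ follows from Proposition 3.5 by letting $M\to\infty$. $\blacksquare$
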